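# How Much Can Reweighting Hide? The Low-Degree Threshold of $q$-Hidden $k$-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Moore and Strain hide an assignment in a random $k$-SAT formula by giving weight $q^t$ to clauses with $t$ true literals. Tuning $q$ can balance the literals, or make them point deceptively away from the hidden assignment. We ask how far this can raise the density at which the formulas become easy. We answer the question for large $k$, measuring hardness against polynomials whose degree is linear in the number $n$ of variables.

Write $q=1-z2^{1-k}$, and let the density be $c\,4^k/k^2$ with $c>0$ fixed. The threshold is at
$$c=\kappa(z)=\sup_{y>0}\frac{y}{(z-1)^2+e^y-1}.$$
Below it, no polynomial of degree $n/k^5$ comes appreciably closer to a solution, in mean square, than the zero vector does. Above it, we find a solution in polynomial time. In this sense the best $q$ improves on naive hiding by a factor tending to $e$, and deception only lowers the threshold. For balanced formulas and every $k\ge3$, we also find the exact density below which low-degree polynomials cannot correlate with the hidden assignment, and above which a polynomial-time algorithm can.

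## 1 Introduction

A generator of satisfiable benchmarks is most useful at densities where ordinary random formulas have no solutions. There a solver must locate the assignment that the generator hid. But each clause leaks a little information about that assignment, and with enough clauses the leak can be exploited. A natural measure of a generator is therefore the density at which this happens.

Jia, Moore & Strain (2005) proposed the *$q$-hidden* formulas, using weights introduced by Achlioptas & Peres (2004). One picks an assignment $A$, and then picks each clause with probability proportional to $q^t$, where $t>0$ is the number of its literals that $A$ satisfies. The case $q=1$ is naive hiding. At the root $q^*\in(0,1)$ of $(1-q)(1+q)^{k-1}=1$ the formulas are *balanced*: half of the literals agree with $A$. For $q<q^*$ they are *deceptive*. In their experiments on 3-SAT, deception made the formulas much harder for WalkSAT.

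Less is known about solvers that are told how the formula was generated. Flaxman (2003) solved a family of hidden 3-SAT models at sufficiently large constant density. Feldman, Perkins & Vempala (2018) proved lower bounds for statistical algorithms, and Ahmadi et al. (2026) gave such bounds with several hidden solutions. These bounds concern the exponent of $n$ in the number of clauses, and do not separate one constant density from another. Krzakala, Mézard & Zdeborová (2012) used the non-rigorous cavity method to predict the density at which balanced formulas become easy. Bresler & Huang (2021) proved that low-degree polynomials fail on random $k$-SAT above a density of order $2^k(\ln k)/k$, for formulas with no hidden assignment.

In this paper we locate the threshold as a function of $q$. Our lower bounds are for polynomials in the multiplicities of the clauses. Polynomials of degree $D$ are a standard, though imperfect, model of algorithms running in time roughly $e^D$ (Kunisky, Wein & Bandeira 2019; Schramm & Wein 2022).

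Let $F$ be a $q$-hidden formula with $n$ variables and a Poisson number of clauses with mean $rn$. We view assignments as vectors in $\{\pm1\}^n$, and call $\langle A,B\rangle/n$ the *overlap* of $B$ with $A$. We write $\mathrm{Sol}(F)$ for the set of solutions and $\mathrm{dist}$ for Euclidean distance. Thus the zero vector is at squared distance $n$ from $\mathrm{Sol}(F)$. Define
$$z=2^{k-1}(1-q),\qquad \kappa(z)=\sup_{y>0}\frac{y}{(z-1)^2+e^y-1}.$$

**Theorem 1.** *For every $\varepsilon>0$ the following holds for all sufficiently large $k$. Let $q\in(0,1]$ and $r=c\,4^k/k^2$ with $c\ge\varepsilon$.*

*(a) If $c\le\kappa(z)-\varepsilon$, then for large $n$ every $\mathbb R^n$-valued polynomial $f$ of degree at most $n/k^5$ satisfies*
$$\mathbf E\,\mathrm{dist}\big(f(F),\mathrm{Sol}(F)\big)^2\ge(1-\varepsilon)n .$$

*(b) If $c\ge\kappa(z)+\varepsilon$, then a polynomial-time algorithm finds a solution with high probability.*

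Naive hiding has $z=0$ and $\kappa(0)=1/e$. Balanced hiding has $z\to1$, where $\kappa$ takes its maximum value $1$. So the whole family gains a factor of $e$ and no more. Since $\kappa$ is symmetric about $1$, a bias away from $A$ is exactly as costly as a bias toward it. The gain is gone at $z=2$, and more deceptive formulas have a lower threshold than naive ones.

Our second theorem follows the threshold as it falls further.

**Theorem 2.** *Let $\varepsilon>0$, let $k$ be sufficiently large, and for $q\in(0,1]$ put $r_0=\min\{4^k,(1-q)^{-2}\}$. The conclusion of Theorem 1(a) holds if $2^{k+1}\le r\le r_0/(10k^2)$. The conclusion of Theorem 1(b) holds if $r\ge k^3\max\{r_0,2^k\}$.*

Up to powers of $k$, then, the hard region above density $2^k$ closes when $1-q$ reaches $2^{-k/2}$. For balanced formulas we also have a result at every clause length.

**Theorem 3.** *Fix $k\ge3$ and $q=q^*$, and let $r^*=(1+q)^{2k}/(k(k-1))$.*

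*(a) If $r<r^*$, then for every $\varepsilon>0$ there is a $\delta>0$ such that every $\mathbb R^n$-valued polynomial $f$ of degree at most $\delta n$ has $\mathbf E\|f(F)-A\|^2\ge(1-\varepsilon)n$. If also $r>((1+q)^k-1)q^{-k}\ln2$, then for small enough $\delta$ all such $f$ have $\mathbf E\,\mathrm{dist}(f(F),\mathrm{Sol}(F))^2=\Omega(n)$.*

*(b) If $r>r^*$, then for every $\varepsilon>0$ there is a $\rho>0$ such that a polynomial-time algorithm finds an assignment with overlap at least $\rho$, with probability at least $1-\varepsilon-o(1)$.*

The density $r^*$ is the one predicted by Krzakala, Mézard & Zdeborová. It is about $2.99$, $10.9$ and $35.4$ for $k=3,4,5$. For $k=5$, both conclusions of part (a) apply throughout $26\le r\le35$. We do not prove that any 3-SAT formulas are hard to solve, and our lower bounds concern polynomials rather than all algorithms.

The lower bound is the main new ingredient. Unbalanced formulas are easily distinguished from uniformly random ones, so we cannot argue by indistinguishability. We use instead the dual-certificate method of Sohn & Wein (2025), who obtained sharp estimation thresholds, up to degrees that are a small power of $n$, in several matrix and graph models. Our setting has an additional obstacle: clauses that violate $A$ never occur, so the noise is degenerate. We overcome this by building the certificate from a monotone Boolean function. The resulting bound holds up to linear degree.

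The algorithms combine known techniques, which we credit as we use them. The constant $1/e$ comes from the recursion $y\mapsto ce^y$, as it does for hidden cliques (Deshpande & Montanari 2015).

## 2 The clause distribution and the location of solutions

The hidden assignment $A$ is uniform in $\{\pm1\}^n$. A clause has $k$ *slots*, and slot $i$ holds a variable $v_i$ and a sign $s_i$. Its *pattern* is $\sigma=(s_iA_{v_i})_{i\le k}$, and literal $i$ is true under $A$ when $\sigma_i=1$. The variables are chosen uniformly with replacement. Independently, the pattern is chosen with density
$$w(\sigma)=\frac{2^kq^{t(\sigma)}}{N}\,\mathbf 1[t(\sigma)>0],\qquad N=(1+q)^k-1,$$
relative to the uniform distribution. Here $t(\sigma)$ counts the true literals.

The parameters $k,q,r$ are fixed as $n\to\infty$ and are known to our algorithms. The algorithms are randomized, and we measure their time in arithmetic operations. We write w.h.p. for "with probability tending to 1 as $n\to\infty$," and $o_k(1)$ for a quantity that tends to $0$ as $k\to\infty$.

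For $T\subseteq[k]$ let $\sigma_T=\prod_{i\in T}\sigma_i$ and $\theta_T=\mathbf E_w[\sigma_T]$. Thus $\theta_\emptyset=1$. If $|T|=j$, then
$$\theta_T=\theta_j=(-1)^j\,\frac{(1-q)^j(1+q)^{k-j}-1}{N}.$$
Both sides of the threshold are governed by the polynomial
$$\psi(x)=\sum_{j=1}^k\binom{k-1}{j-1}\theta_j^2\,x^{j-1}.$$

We will use four facts, the first three for large $k$.

**(F1)** If $1-q\le2^{-k/2}$, then $N=(1+o_k(1))2^k$, and $w=1+o_k(1)$ on satisfying patterns. Moreover $|\theta_1|\le\max\{1,z\}/N$, and $|\theta_j|\le1/N$ for $j\ge2$.

**(F2)** If $1-q\le k^22^{-k}$, then $b:=(N\theta_1)^2=(z-1)^2+o_k(1)$. Uniformly in $x\geq 0$,
$$\psi(x)=(1+o_k(1))\,4^{-k}\big(b+(1+x)^{k-1}-1\big).$$

**(F3)** If $1-q\ge k^22^{-k}$, then $|\theta_1|\ge(1-q)/8$.

**(F4)** We have $\theta_1=0$ only at $q=q^*$. There $\theta_2=-(1+q)^{-k}$ and $\theta_3\ne0$, so $r^*=1/(k(k-1)\theta_2^2)$.

These follow from the formula for $\theta_j$, together with the fact that $\theta_1=2\mathbf E_w[t]/k-1$ is strictly increasing in $q$. For (F3), the log-concave function $(1-q)(1+q)^{k-1}$ is at least $2$ at both ends of $[1/2,\,1-k^22^{-k}]$. This gives $-\theta_1\ge(1-q)/4$ on that interval, and monotonicity handles $q<1/2$.

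**Lemma 4.** *(i) If $k$ is large, $1-q\le2^{-k/2}$ and $r\ge2^{k+1}$, then w.h.p. every solution differs from $A$ in at most $n/k$ variables.*

*(ii) If $q=q^*$ and $r>Nq^{-k}\ln2$, then for some $\rho>0$, w.h.p. every solution has overlap at least $\rho$.*

*Proof.* We use the first moment calculation of Jia, Moore & Strain. An assignment that agrees with $A$ on $\alpha n$ variables is a solution with probability $e^{-rnV(\alpha)}$, where
$$V(\alpha)=\frac{(q+(1-q)\alpha)^k-\alpha^k}{N}.$$
In case (i), for $\alpha\le1-1/k$ we have $V(\alpha)\ge(q^k-1/e)2^{-k}\ge2^{-k-1}$. In case (ii), $V'\ge0$ on $[0,1/2]$ and $V(0)=q^k/N$. Hence $rV>\ln2$ on some interval $[0,(1+\rho)/2]$. In both cases a union bound over the $2^n$ assignments finishes the proof. ∎

## 3 Low-degree polynomials

In this section $k\ge3$ and $q\in(0,1]$ are arbitrary. Let $w_0$ be the minimum of $w$ over satisfying patterns. Define
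$$a_j=|\theta_j|+2^{j+2}\sqrt{2/w_0}\,\sum_{T,T'}|\theta_T\,\theta_{T\triangle T'}|,\qquad
\xi(x)=kr\sum_{j=1}^k\binom{k-1}{j-1}a_j^2\,x^{j-1},$$
where $(T,T')$ ranges over ordered pairs of distinct nonempty sets with union $[j]$. In our applications $\xi(x)$ will be close to $kr\psi(x)$.

**Proposition 5.** *Suppose $0<\varepsilon<1$, $0<x\le\varepsilon/256$ and $\xi(x)\le(1-\varepsilon)x$. If*
$$D\le n\cdot\min\Big\{\frac{\varepsilon^2x^2}{4096\,k},\ \frac{\varepsilon^3}{512\,k^4}\Big\},$$
*then every real polynomial $f$ of degree at most $D$ satisfies $\mathbf E[A_1f(F)]^2\le x\,\mathbf E[f(F)^2]$. In particular, $\mathbf E(f(F)-A_1)^2\ge1-x$.*

Following Sohn & Wein, we look for a random variable $U$ with $\mathbf E U^2\le x$ such that
$$\mathbf E[A_1f(F)]=\mathbf E[A_1Uf(F)]\quad\text{whenever }\deg f\le D.\tag{1}$$
The proposition then follows from the Cauchy–Schwarz inequality.

### 3.1 Reduction to parity conditions

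Record each clause by its variables and its pattern. This gives a Poisson process $\Pi$ on the finite set $\Omega$ of pairs $(v,\sigma)$ with $t(\sigma)>0$. Its intensity is $\mu(v,\sigma)=rn\,w(\sigma)/(2n)^k$, and it is independent of $A$.

A *test* is a list $\tau=((v^1,R_1),\dots,(v^m,R_m))$ with $m\le D$, $v^a\in[n]^k$ and $R_a\subseteq[k]$. Let $Y_\tau(F)$ be the sum of $\prod_a s^a_{R_a}$ over ordered lists of $m$ distinct clauses of $F$ whose variable tuples are $v^1,\dots,v^m$. Here $s^a$ is the sign vector of the $a$th clause, and repeated copies of a clause count as distinct. By Fourier inversion in each $s^a$, the $Y_\tau$ span the polynomials of degree at most $D$.

Define $Y_\tau(\Pi)$ in the same way, with patterns in place of signs. Then
$$Y_\tau(F)=Y_\tau(\Pi)\prod_a\prod_{i\in R_a}A_{v^a_i}.$$
Call $\tau$ *relevant* if variable $1$ occurs an odd number of times in this product and every other variable occurs an even number of times. If $U$ depends only on $\Pi$, both sides of (1) vanish on all other tests. So it suffices to arrange that
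$$\mathbf E[U\,Y_\tau(\Pi)]=\mathbf E[Y_\tau(\Pi)]=(rn^{1-k})^m\prod_a\theta_{R_a}\quad\text{for every relevant }\tau.\tag{2}$$

We use the orthogonal expansion of a Poisson process (Last & Penrose 2017). For $\omega\in\Omega^m$ write $\mu(\omega)=\prod_a\mu(\omega_a)$. Let $(\Pi)_\omega$ count the lists of distinct points of $\Pi$ located at $\omega_1,\dots,\omega_m$. Given symmetric functions $K_j:\Omega^j\to\mathbb R$ for $1\le j\le D$, there is a $U=U(\Pi)$ such that, for all $m\le D$,
$$\mathbf E[U\,(\Pi)_\omega]=\mu(\omega)\sum_{\emptyset\ne J\subseteq[m]}K_{|J|}(\omega_J),\qquad
\mathbf EU^2=\sum_{j=1}^D\frac1{j!}\sum_{\omega\in\Omega^j}\mu(\omega)K_j(\omega)^2.\tag{3}$$

To check this, put $\mathcal E_h=e^{-\sum\mu h}\prod_{p\in\Pi}(1+h(p))$. Then $\mathbf E[\mathcal E_h(\Pi)_\omega]=\mu(\omega)\prod_a(1+h(\omega_a))$ and $\mathbf E[\mathcal E_h\mathcal E_{h'}]=e^{\sum\mu hh'}$. Now take homogeneous parts in $h$, and use the fact that the powers $h^{\otimes j}$ span the symmetric functions.

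### 3.2 The certificate

Fix a list $v=(v^1,\dots,v^j)$ of variable tuples. An *edge* is a pair $(a,T)$ with $a\le j$ and $\emptyset\ne T\subseteq[k]$. It *covers* the slots of clause $a$ that are indexed by $T$. A set of edges is *closed* if no variable other than $1$ occupies exactly one of the slots it covers. Closed sets are analogous to the stopping sets of coding theory (Di et al. 2002).

For a set $G$ of edges, let $g(G)=1$ if some closed subset of $G$ covers a slot holding variable $1$. Otherwise let $g(G)=0$. The function $g$ is monotone, and $g(\emptyset)=0$. Define commuting operators by
$$(X_{a,T}\,g)(G)=g(G\cup\{(a,T)\}),\qquad \Delta_{a,T}=X_{a,T}-1.$$

A *label* is either a nonempty set $T\subseteq[k]$ (a *single* label) or an ordered pair $(T,T')$ of distinct nonempty sets (a *double* label). A label gives its clause one or two edges accordingly. For a double label $\ell=(T,T')$ put $\Delta_{a,\ell}=\Delta_{a,T}\Delta_{a,T'}$. To each label we attach a function on satisfying patterns:
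$$h_T(\sigma)=\theta_T\,\sigma_T,\qquad h_{T,T'}(\sigma)=\theta_T\,\theta_{T\triangle T'}\,\frac{\sigma_{T'}-(-1)^{|T'|}}{w(\sigma)}.$$
Our kernels are
$$K_j(v,\sigma)=\sum_{\ell_1,\dots,\ell_j}\chi(v,\ell)\prod_{a=1}^jh_{\ell_a}(\sigma^a),\qquad
\chi(v,\ell)=\Big(\prod_{a=1}^j\Delta_{a,\ell_a}\,g\Big)(\emptyset).$$
They are symmetric in the $j$ clauses. Let $U$ be the random variable given by (3).

**Lemma 6.** *This $U$ satisfies (2).*

*Proof.* By (3),
$$\mathbf E[U\,Y_\tau(\Pi)]=(rn^{1-k})^m\Big(\prod_aO_a\,g\Big)(\emptyset),\qquad O_a=\theta_{R_a}+\sum_\ell\mathbf E_w[h_\ell\,\sigma_{R_a}]\,\Delta_{a,\ell}.$$
Suppose $R=R_a$ is nonempty. We have $\mathbf E_w[h_T\sigma_R]=\theta_T\theta_{T\triangle R}$. The numerator of $h_{T,T'}$ vanishes at the forbidden pattern, so $\mathbf E_w[h_{T,T'}\sigma_R]$ is a uniform average over all $2^k$ patterns. It equals $\theta_T\theta_{T\triangle R}$ if $T'=R$, and $0$ otherwise. Therefore
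$$O_a=X_{a,R}\Big(\theta_R+\sum_{T\ne\emptyset,R}\theta_T\theta_{T\triangle R}\,\Delta_{a,T}\Big).$$
If $R_a$ is empty, then $O_a$ is $1$ plus a linear combination of the $\Delta_{a,\ell}$.

When $\tau$ is relevant, the edges $(a,R_a)$ with $R_a\neq\emptyset$ form a closed set that covers variable $1$. Since $g$ is monotone, applying all the operators $X_{a,R_a}$ turns $g$ into the constant function $1$. Every $\Delta$ annihilates a constant, so only $\prod_a\theta_{R_a}$ remains. ∎

### 3.3 The norm of the certificate

Given $v$ and $\ell$, let $S=(S_1,\dots,S_j)$ list the covered slots of each clause. Form a bipartite multigraph on the clauses and the variables in covered slots, with one connection for each covered slot. Write $\deg$ for the degree of a variable in this graph. Call the graph *admissible* if it is connected, contains variable $1$, and gives every other variable degree at least $2$. Let $\varphi(d)=1$ for $d\le2$, and $\varphi(d)=4^d$ for $d\ge3$.

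**Lemma 7.** *If the graph is not admissible, then $\chi(v,\ell)=0$. If it is admissible, then*
$$\chi(v,\ell)^2\le4^{\deg(1)-1}\prod_{u\ne1}\varphi(\deg u)\prod_{a:\ \ell_a\text{ double}}4^{|S_a|+2}.$$

*Proof.* Regard $g$ as a Boolean function of the edges supplied by $\ell$. Then $\chi$ is the top coefficient of its multilinear expansion. An edge covering a variable $u\ne1$ of degree $1$ lies in no closed set. An edge that is not connected to variable $1$ also has no effect on $g$. In either case $g$ ignores one of its arguments, so $\chi=0$.

Now suppose the graph is admissible. Join two singly labeled clauses if they share a variable $u\ne1$ of degree $2$, and call the resulting components *classes*. A closed set contains all the edges of a class or none of them. So $g$ is a function of $p$ bits: the conjunction of each class, and the edges of the doubly labeled clauses. Substituting conjunctions of disjoint sets of arguments preserves the top coefficient. Hence $|\chi|\le2^{p-1}$.

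By connectivity, each class meets variable $1$, or a variable of degree at least $3$, or a variable of degree $2$ that it shares with a doubly labeled clause. Therefore
$$p\le\deg(1)+\sum_{u\ne1:\ \deg u\ge3}\deg u+\sum_{a:\ \ell_a\text{ double}}(|S_a|+2).\qquad∎$$

*Proof of Proposition 5.* It remains to show that $\mathbf EU^2\le x$. By (3),
$$\mathbf EU^2=\sum_{j=1}^D\frac{(rn)^j}{j!}\,\mathbf E_v\|K_j(v,\cdot)\|^2,$$
where $v$ is uniform and the norm is the $L^2$ norm over independent patterns with density $w$.

Write $K_j=\sum_SK_S$, grouping the labelings by their covered slots. The term $K_S$ involves only the variables in those slots, and vanishes unless their graph is admissible. We have $\|h_T\|=|\theta_T|$ and $\|h_{T,T'}\|\le\sqrt{2/w_0}\,|\theta_T\theta_{T\triangle T'}|$. So Lemma 7 and the triangle inequality give
$$\|K_S\|^2\le \Phi\prod_{i=1}^j a_{|S_i|}^2,\qquad\text{where }\ \Phi=4^{\deg(1)-1}\prod_{u\ne1}\varphi(\deg u).$$

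*Separating the terms.* Put $\beta=\varepsilon/(8k)$, so that $kD/n\le\beta^3$. Let $Q$ be the set of slots whose variable is $1$ or occurs in another slot of $v$. Then $K_S=0$ unless $S\subseteq Q$. Since $\sum_{S\subseteq Q}\beta^{|Q\setminus S|}\le(1+\beta)^{kj}$, Cauchy–Schwarz gives
$$\|K_j\|^2\le(1+\beta)^{kj}\sum_S\beta^{-|Q\setminus S|}\|K_S\|^2.$$

Fix $S$ and an admissible choice of the variables in it. Reveal the uncovered slots one at a time. Each repeats a variable already seen with probability at most $kD/n$, and $|Q\setminus S|$ is at most twice the number of repeats. So the mean of $\beta^{-|Q\setminus S|}$ is at most $(1+\beta^{-2}kD/n)^{kj}\le(1+\beta)^{kj}$.

A *shape* consists of $j$ numbered clauses, their sets $S_1,\dots,S_j$, and a partition of the covered slots into variables, one of which is designated as variable $1$. Suppose an admissible shape has $I$ covered slots and $V$ variables other than $1$. Its graph has cycle rank $\nu=I-j-V$. A uniform $v$ realizes the shape with probability at most $n^{V-I}=n^{-j-\nu}$. Hence
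$$\mathbf EU^2\le\sum_{\substack{\text{admissible shapes}\\ j\le D}}\frac{n^{-\nu}\,\Phi}{j!}\prod_{i=1}^j\Big((1+\beta)^{2k}\,r\,a_{|S_i|}^2\Big).\tag{4}$$

*Cutting the cycles.* Choose a spanning tree of each shape. Detach each of the $\nu$ slots outside the tree from its variable, and give it a new, marked variable. The result is a tree shape. Call a variable other than $1$ a *leaf* if it has degree $1$. There are at most $2\nu$ leaves: the $\nu$ marked variables, and at most $\nu$ variables that lost slots.

The marked tree arises from at most $(kD)^\nu$ shapes, since we need only say where each marked leaf came from. Reattaching a slot multiplies $\Phi$ by at most $64$. Put $\eta=\varepsilon x/8$. Our bound on $D$ gives
$$(64kD/n)^\nu\le\eta^{2\nu}\le\eta^{\#\text{leaves}}.$$
Each leaf is either marked or not. So (4) is at most the corresponding sum over all tree shapes, with $n^{-\nu}$ replaced by $(2\eta)^{\#\text{leaves}}$.

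*Summing over trees.* Root the trees at variable $1$. Because of the factor $1/j!$, the sum is an exponential generating function in the numbered clauses. Let $x_h$ be the total weight of the subtrees with at most $h$ levels of clauses that can hang from a variable other than $1$. Then $x_0=2\eta\le x$.

A child clause chooses its covered slots, the slot that holds its parent, and a subtree for each of its other covered slots. Its total weight is $y_h=(1+\beta)^{2k}\xi(x_h)$. Thus
$$x_{h+1}=2\eta+y_h+\sum_{d\ge2}\frac{4^{d+1}y_h^d}{d!}.$$
If $x_h\le x$, then $y_h\le(1+\varepsilon/2)(1-\varepsilon)x\le(1-\varepsilon/2)x$, and so
$$x_{h+1}\le\frac{\varepsilon x}4+\Big(1-\frac\varepsilon2\Big)x+64x^2\le x.$$
By induction, $y_h\le y:=(1-\varepsilon/2)x$ for all $h$. Summing over the children of the root,
$$\mathbf EU^2\le\sum_{d\ge1}\frac{4^{d-1}y^d}{d!}\le y+4y^2\le x.\qquad∎$$

## 4 Message passing and unit clause propagation

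We now show that the same polynomial $\psi$ tells us when the formulas can be solved.

**Proposition 8.** *Let $\varepsilon>0$, let $k$ be sufficiently large, and let $r\ge k^32^k$. Suppose that either*

*(i) $kr\theta_1^2\ge2k^2$, or*

*(ii) $1-q\le2^{-k/2}$, and $kr\psi(x)\ge(1+\varepsilon)\,x/(1-x)$ for all $0\le x\le1-k^{-2}$.*

*Then a polynomial-time algorithm finds a solution w.h.p.*

Split the clauses at random into formulas $F_1,F_2,F_3$ of densities $r_1=(1-2/k)r$, $r/k$ and $r/k$. Given $A$, these are independent. In Sections 4.1 and 4.2 we use $F_1$ and $F_3$ to find an assignment with at most $2n/k^2$ errors. In Section 4.3 we turn it into a solution.

We use the standard fact that bounded neighborhoods in $F_1$ converge to a tree in which each variable has Poisson($kr_1$) child clauses, and that two such neighborhoods are asymptotically independent. The fraction of errors made by a local rule therefore converges in probability to its error rate on the tree.

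### 4.1 Getting close to the hidden assignment

In case (i), add up the signs of the occurrences of a variable $v$, and multiply by the sign of $\theta_1$. For deceptive formulas this is a minority vote. On the tree, $A_v$ times the result has mean $kr_1|\theta_1|$ and variance $kr_1$. By Chebyshev's inequality, the vote is wrong with probability at most $k^{-2}$.

In case (ii), let $W=\max w=1+o_k(1)$. Suppose that each variable $u$ in the tree has an estimate $M_u$, computed from its subtree, such that
$$\mathbf E[A_uM_u]=x,\qquad \mathbf E[M_u^2]\le x.\tag{5}$$
A clause that holds its parent $v$ in slot $i$ sends it the message
$$\sum_{T\ni i}\theta_T\,s_T\prod_{j\in T\setminus\{i\}}M_{v_j}.$$
Multiplied by $A_v$, this equals $\sum_{T\ni i}\theta_T\sigma_T\prod_{j\in T\setminus\{i\}}A_{v_j}M_{v_j}$. The factors $A_{v_j}M_{v_j}$ depend only on the patterns in their own subtrees, so they are independent of each other and of $\sigma$. The mean is therefore $\psi(x)$. Since $w\le W$, Parseval's identity bounds the second moment by $W\psi(x)$.

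Let $\gamma=kr_1\psi(x)$, and let $M_v$ be the sum of the incoming messages divided by $W+\gamma$. That sum, multiplied by $A_v$, has mean $\gamma$ and variance at most $W\gamma$. Hence $M_v$ satisfies (5) with
$$x'=\frac{\gamma}{W+\gamma}.$$
By (ii), $x'>x$ whenever $0<x\le1-k^{-2}$. So from any positive starting value, a constant number of rounds brings $x$ above $1-k^{-2}$. The sign of $M_v$ is then wrong with probability at most $\mathbf E(M_v-A_v)^2\le1-x\le k^{-2}$.

If $\theta_1\ne0$, we start from $M_u=0$, and the first round makes $x$ positive. In this case the final estimate is a polynomial of constant degree.

### 4.2 Breaking the tie in balanced formulas

When $q=q^*$ the iteration needs a starting point. We obtain one by counting long paths, as Massoulié (2014) and Hopkins & Steurer (2017) did for community detection.

*Proof of Theorem 3(b).* Set aside a small constant fraction of the clauses, so that the remaining density $r'$ still satisfies $\Lambda:=r'k(k-1)\theta_2^2>1$. Let $L=\lceil3\ln n/\ln\Lambda\rceil$.

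A *path* from $u$ to $v\ne u$ is a sequence of $L$ distinct clauses, each with an entry slot and a different exit slot, satisfying $L+1$ *links*. The links require that the first entry hold $u$, that each exit hold the same variable as the next entry, and that the last exit hold $v$. The weight of a path is the product of the signs in these $2L$ slots. Let $Y_{uv}$ be the total weight of all such paths, multiplied by $n\,(r'k(k-1)\theta_2)^{-L}$. Then $Z_{uv}=A_uA_vY_{uv}$ has mean $1$. We claim that
$$\mathbf E[Z_{uv}Z_{u'v'}]=\begin{cases}1+o(1)&\text{if }\{u,v\}\cap\{u',v'\}=\emptyset,\\ O(1)&\text{otherwise.}\end{cases}\tag{6}$$

Consider two paths $P,P'$ that share $s$ clauses. Call a link of $P'$ *old* if it is also a link of $P$. The shared clauses fall into maximal *runs* joined by old links. The rest of $P'$ consists of $g$ *gaps*, which are maximal stretches of new links and unshared clauses. There are at most $g+1$ runs. A gap has one more link than it has clauses, and we call it *empty* if it has no clauses.

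The links of both paths form a graph of maximum degree $2$ on the slots and endpoints. If this graph has $m$ links and $\nu$ cycles, all the links hold with probability at most $n^{\nu-m}$. Each unshared clause contributes a factor $\theta_2$ to the expected weight, and each shared clause contributes at most $1$ in absolute value. After summing over the slots of $P$ and of the unshared clauses, each arrangement of the runs therefore contributes at most
$$\Lambda^{-s}\,n^{1-g+\nu}$$
in absolute value. Each cycle uses at least two new links, and each of these is an empty gap. A run of given length can be placed in at most $2k^2L^2$ ways. There are three cases.

- If $s=L$, then $\nu\le g/2$. These terms total at most $n\Lambda^{-L}\sum_{g\ge0} O(L^3)^{g+1}n^{-g/2}=o(1)$.
- If $s<L$ and $g\ge2$, then some gap is nonempty, so $\nu\le(g-1)/2$. These terms total at most $\sum_{g\ge2}O(L^2)^{g+1}n^{-(g-1)/2}=o(1)$.
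- If $s<L$ and $g=1$, then $\nu=0$. The term $s=0$ equals $1$. Otherwise there are at most two runs, each attached by an old link to an endpoint common to both paths. Such a run can be placed in at most $k$ ways for each length, so these terms total $O(1)$.

This proves (6).

The $Y_{uv}$ can be approximated in polynomial time by color coding (Alon, Yuster & Zwick 1995). Color the clauses at random with $L$ colors, sum over the paths that use every color by dynamic programming, and multiply by $L^L/L!$. This estimate is unbiased. Its mean square is $n^{O(1)}$, by the calculation above with all signs replaced by $1$. So the average over polynomially many colorings has mean square error $o(1)$.

Now guess $A$ on a set $V_0$ of $\lfloor\log_2n\rfloor$ variables. For $v\notin V_0$ let $Y_v$ be the average of $A_uY_{uv}$ over $u\in V_0$, and put $Y_v=0$ on $V_0$. For the correct guess, (6) shows that $\frac1n\sum_vA_vY_v\to1$ in probability. By Markov's inequality, there is a constant $C$ such that $\frac1n\sum_vY_v^2\le C$ with probability at least $1-\varepsilon$.

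On this event, truncating each $Y_v$ to $[-4C,4C]$ changes $\frac1n\sum_vA_vY_v$ by at most $1/4$. Choose $B_v=\pm1$ independently, with mean equal to the truncated value divided by $4C$. Except with probability $o(1)$, the overlap of $B$ is at least $1/(6C)$.

We have at most $n$ candidates $B$, one for each guess. For each of them, average $s_1s_2s_3B_{v_1}B_{v_2}B_{v_3}/\theta_3$ over the clauses set aside. By a Chernoff bound, w.h.p. every such average is within $o(1)$ of the cube of the corresponding overlap. The candidate with the largest average then has overlap at least $1/(7C)$. ∎

We return to case (ii) of Proposition 8 with $q=q^*$. Letting $x\to0$ in (ii) shows that $r_1>r^*$. So for any $\varepsilon'>0$, with probability $1-\varepsilon'-o(1)$ we obtain from $F_1$ an assignment $B$ whose overlap $\rho$ is at least a constant $\rho_0>0$.

We use $F_3$ to remove the dependence on $F_1$. For each variable $v$, pick a random clause of $F_3$ with $v$ in its first slot, and set $H_v=-s_1s_2B_{v_2}$. If there is no such clause, let $H_v$ be a random sign. Given $A$, $F_1$ and $B$, the signs $A_vH_v$ are independent, with common mean $(1-e^{-r/k})|\theta_2|\rho$.

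Try all $n+1$ possible values of $\rho$. With the correct one, independent random flips lower this mean to the constant $\rho_1=(1-e^{-r/k})|\theta_2|\rho_0$. The conditional law of the signs $A_vH_v$ then no longer depends on $F_1$. So we can start the iteration of Section 4.1 from $M_v=\rho_1H_v$, with $x=\rho_1^2$. Letting $\varepsilon'$ tend to $0$ sufficiently slowly gives success w.h.p.

### 4.3 From an approximation to a solution

Let $B$ be an assignment with $\zeta n\le 2n/k^2$ errors, computed without looking at $F_2$. We finish along the lines of Alon & Kahale (1997) and Flaxman (2003). If there are several candidates for $B$, we try each with a polynomial time limit and check the result.

Call a clause *critical for $v$* if exactly one of its literals is true under $A$, and that literal is on $v$. The numbers of critical clauses of the variables in $F$ are independent Poisson variables with mean
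$$d=krq/N\ge kr2^{-k}\ge k^4.$$

Put $\delta_0=1/(4k^4r^2)$. W.h.p. the formula is *sparse*: for every set $S$ of at most $\delta_0n$ variables, at most $2|S|$ clauses have two or more slots in $S$. Indeed, if $|S|=s$, the number of such clauses is Poisson with mean at most $k^2rs^2/(2n)$. The union bound then gives a failure probability of at most
$$\sum_{1\le s\le\delta_0n}\Big(\frac{e^3k^4r^2s}{16n}\Big)^s=o(1).$$

**Step 1: vote.** For each $v$, consider its occurrences in $F_2$ for which the other $k-1$ literals of the clause are false under $B$. Reset $v$ so as to satisfy the majority of them.

The numbers of votes for and against $A_v$ are asymptotically independent Poisson variables. With $\lambda=1-\zeta+q\zeta$, their means are
$$\frac{rq\lambda^{k-1}}N\ge\Big(1-\frac2k\Big)\frac dk\qquad\text{and}\qquad\frac{r\big(\lambda^{k-1}-(1-\zeta)^{k-1}\big)}N\le\frac2k\cdot\frac dk .$$
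By a Chernoff bound, $v$ is now wrong with probability at most $e^{-d/(2k)}+o(1)$. Since $r\ge k^32^k$, this is less than $\delta_0/5$. Adding a clause affects at most $k$ variables, so by the Poisson Poincaré inequality the number of errors has variance $O(n)$.

The probability that a variable has fewer than $10$ critical clauses is also less than $\delta_0/5$. So w.h.p. there is a set $S_0$ of size $\lfloor\delta_0n/2\rfloor$ that contains all these variables and all the wrong ones.

**Step 2: erase.** Say that $v$ *supports* a clause of $F$ if all the variables of the clause are currently set and its only true literal is on $v$. While some set variable supports at most two clauses, unset it.

Let $S$ be the set of wrong variables that remain set at the end. Each supports at least three clauses. Since $A$ satisfies these clauses, each of them has a second slot in $S$. Sparsity forces $S=\emptyset$.

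We also claim that at most $\delta_0n$ variables are unset. Otherwise, let $S$ consist of $S_0$ and the first $|S_0|$ variables outside $S_0$ to be unset. When one of the latter was unset, it failed to support at least eight of its critical clauses. Each of those clauses contains a variable that was wrong or was unset earlier. So at least $8|S_0|=4|S|$ clauses have two slots in $S$, which contradicts sparsity.

**Step 3: propagate and search.** Satisfy unit clauses until none remain. This only assigns values that agree with $A$. Call two variables adjacent if they share a clause, and let $S$ be a connected component of the variables that are still unset. Every critical clause of a variable in $S$ has a second slot in $S$. By sparsity, $S$ has at most $2|S|$ critical clauses.

We show that w.h.p. no connected set of size $s\ge\ln n$ has so few. A connected set is spanned by a rooted tree of distinct clauses, each using at least two slots. Give each variable weight $t$. The expected total weight of these trees is at most $nX$ for any $X>0$ satisfying
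$$t\exp\big(kr((1+X)^{k-1}-1)\big)\le X.$$
We can take $X=1/(k^2r)$ and $t=X/e^2$. So the expected number of connected sets of size $s$ is at most $n(e^2k^2r)^s$.

A given set of size $s$ has at most $2s$ critical clauses with probability at most $e^{-ds/2}$. This event is decreasing in the clauses, while connectedness is increasing. By Harris's inequality, the failure probability is at most
$$\sum_{s\ge\ln n}n\big(e^2k^2re^{-d/2}\big)^s=o(1).$$

Thus every component has fewer than $\ln n$ variables. Each component can be satisfied, since $A$ satisfies it, and exhaustive search takes polynomial time. This proves Proposition 8. ∎

## 5 The threshold density

It remains to compare the hypotheses of Propositions 5 and 8. We may assume that $\varepsilon<1$. Let
$$\tilde\kappa(b)=\sup_{y>0}\frac{y}{b+e^y-1}.$$
This function is continuous on $[0,\infty)$ and decreases from $1$ to $0$, so it is uniformly continuous. In the range of (F2) we therefore have $\tilde\kappa(b)=\kappa(z)+o_k(1)$.

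We also need to compare $\xi$ with $kr\psi$. Let $\theta=\max_{j\ge1}|\theta_j|$. In the range of (F1) we have $a_j\le|\theta_j|+6^{j+1}\theta^2$, since the sum defining $a_j$ has at most $3^j$ terms. Minkowski's inequality gives
$$\sqrt{\xi(x)}\le\sqrt{kr\psi(x)}+36\,\theta^2\sqrt{kr}\;e^{18kx}.\tag{7}$$

*Proof of Theorem 1(a).* Since $\kappa(z)\ge\varepsilon$, the parameter $z$ is bounded in terms of $\varepsilon$. So (F1) and (F2) apply, and $\theta=O(2^{-k})$.

Put $y_0=\varepsilon/4$. For $y\le y_0$,
$$\frac y{b+e^y-1}\le\frac{y_0}{b+y_0}\le e^{y_0}\frac{y_0}{b+e^{y_0}-1}.$$
So restricting the supremum to $y\ge y_0$ lowers it by at most $\varepsilon/4$. Hence there is a $y\ge y_0$ with $y/(b+e^y-1)\ge c+\varepsilon/2$. This inequality also bounds $y$ above in terms of $\varepsilon$.

Take $x=y/k$. By (F2),
$$\frac{kr\psi(x)}x\le(1+o_k(1))\,c\,\frac{b+e^y-1}y\le1-\frac\varepsilon2+o_k(1).$$
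The last term of (7) is exponentially small in $k$, so $\xi(x)\le(1-\varepsilon/3)x$. For large $k$, Proposition 5 now applies with $D=n/k^5$. By symmetry it applies to every coordinate of $f$, giving $\mathbf E\|f-A\|^2\ge(1-x)n$.

By Lemma 4(i), $\mathbf E\max_{B\in\mathrm{Sol}(F)}\|B-A\|^2\le4n/k+o(n)$. The triangle inequality gives
$$\big(\mathbf E\,\mathrm{dist}(f,\mathrm{Sol}(F))^2\big)^{1/2}\ge\big(\sqrt{1-x}-2/\sqrt k-o(1)\big)\sqrt n,$$
which is enough for large $k$. ∎

*Proof of Theorem 1(b).* For large $k$ we have $r\ge k^32^k$. If $1-q\ge k^22^{-k}$, then (F3) gives $kr\theta_1^2\ge\varepsilon k^3/64\ge2k^2$. This is case (i) of Proposition 8.

Otherwise (F2) applies, and $c\ge(1+\varepsilon/2)\tilde\kappa(b)$. For $0<x\le k^{-2/3}$ and $y=kx$, we have $(1+x)^{k-1}-1=(1+o_k(1))(e^y-1)$ uniformly. Thus
$$kr\psi(x)\ge(1+o_k(1))\frac{c}{\tilde\kappa(b)}\,x\ge\Big(1+\frac\varepsilon4\Big)\frac x{1-x}.$$
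For $k^{-2/3}\le x\le1-k^{-2}$ the same conclusion holds, because
$$kr\psi(x)\ge(1+o_k(1))\frac\varepsilon k\,e^{k^{1/3}}\ge2k^2.$$
This is case (ii) of Proposition 8. ∎

*Proof of Theorem 2.* If $2^{k+1}\le r\le r_0/(10k^2)$, then $1-q\le2^{-k/2}$, and (F1) gives $\theta^2\le(1+o_k(1))/r_0$. At $x=1/k$,
$$kr\psi(x)\le e\,kr\theta^2\le(e/10+o_k(1))\,x.$$
The last term of (7) is again exponentially small, so $\xi(x)\le x/2$. We conclude as in Theorem 1(a).

Now let $r\ge k^3\max\{r_0,2^k\}$. If $1-q\ge k^22^{-k}$, then (F3) gives $kr\theta_1^2\ge k^4/64$, and case (i) of Proposition 8 applies. Otherwise $r_0\ge4^k/k^4$, so $r\ge4^k/k$, and Theorem 1(b) applies. ∎

*Proof of Theorem 3(a).* Since $\theta_1=0$, we have $a_1=0$. If $T$ and $T'$ are distinct nonempty sets with union $[2]$, then $T$ or $T\triangle T'$ is a singleton. So $a_2=|\theta_2|$ exactly. By (F4),
$$\xi(x)=\frac r{r^*}\,x+O(x^2)\qquad\text{as }x\to0.$$
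When $r<r^*$, Proposition 5 therefore applies to every sufficiently small $x>0$, with $D=\delta n$ for some $\delta>0$ depending on $x$. This proves the first claim.

For the second, take $\rho$ from Lemma 4(ii), and choose $x\le\rho^2/4$. Let $B$ be the solution nearest to $f(F)$, and write $\mathbf E\|f-B\|^2=\lambda^2n$. Then $\mathbf E\|f\|^2\le(1+\lambda)^2n$, and
$$(\rho-o(1))n\le\mathbf E\langle B,A\rangle\le\mathbf E\langle f,A\rangle+\lambda n\le\sqrt x\,(1+\lambda)n+\lambda n.$$
Hence $\lambda\ge\rho/4-o(1)$. ∎

## 6 Conclusions

For large $k$, we have found the density at which $q$-hidden formulas pass from defeating polynomials of linear degree to being solvable in polynomial time. Balancing raises this density from about $4^k/(ek^2)$ to about $4^k/k^2$, and no other choice of $q$ does better.

The limit comes from correlations between pairs of literals. The single parameter $q$ can cancel the bias $\theta_1$, but it then leaves $\theta_2$ essentially unchanged. Deception brings the bias back with the opposite sign, and the threshold depends only on its square. To go further one needs more freedom in the weights, as in the generators of Barthel et al. (2002) and Feldman, Perkins & Vempala (2018).

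Several questions remain open.

1. Find the exact low-degree threshold for fixed $k$ and $q\ne q^*$. Our certificate loses a constant factor at variables of degree three or more, which is harmless only when $x$ is small.
2. Remove the powers of $k$ from Theorem 2, and treat densities below $2^{k+1}$, where solutions far from $A$ may exist.
3. For small $k$, decide whether balanced formulas can be solved in polynomial time at every density above $r^*$. Theorem 3(b) gives only a positive overlap.
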